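# Conductance-Constrained Graph Clustering: The Optimal Guarantee for Every Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every graph can be partitioned into clusters of high conductance with few edges between them. This classic guarantee bounds only the total cut, and single clusters may be badly separated. We determine what can be guaranteed if each cluster has to be good in both respects and no vertex may be left out. For every $\varphi\in(0,1]$, every connected graph with $n$ vertices and maximum degree $\Delta$ has a clustering in which each cluster is cut off with conductance at most $\varphi$ and induces a subgraph of conductance $\Omega(\varphi^2/(\Delta\log n))$. This is optimal up to a constant factor whenever $\Delta\ge8$, $\varphi$ is below an absolute constant and $n$ exceeds a fixed power of $\Delta/\varphi$. A randomized polynomial-time algorithm attains the bound up to a factor $O(\sqrt{\log n})$. We prove corresponding results for expansion, and finally show that the dependence on $\Delta$ vanishes if edges are clustered instead of vertices.

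## 1 Introduction

A cluster in a graph should be hard to cut apart and easy to cut off. Görke, Schumm and Wagner [9] systematically turn these two demands into measures, and ask for clusterings with guaranteed intracluster and good intercluster quality. They distinguish measures that aggregate over a clustering from measures that judge it by its worst cluster. As the conductance of a subgraph is hard to evaluate, they use density inside the clusters, and their algorithms are heuristics. Their classification suggests a basic question. If conductance is used on both sides, and the worst cluster counts on both sides, how good a clustering does every graph have?

Known answers weaken one of these requirements. Recursive cutting, as analyzed by Kannan, Vempala and Vetta [11], yields clusters of conductance $\Omega(\varphi/\log n)$ while cutting a fraction $\varphi$ of all edges. Such *expander decompositions* can be computed very fast [14] or with almost optimal quality [1,3], but they bound the boundaries only in total. Goranci et al. [8] bound the boundary of each cluster, but in terms of a parameter of that cluster which may be so large that the bound is void. Flake, Tarjan and Tsioutsiouliklis [7] treat all clusters alike, yet divide the boundary of a cluster by the number of vertices *outside* it, which says little about small clusters.

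Closest to our question is the work of Oveis Gharan and Trevisan [13], who bound the inner and the outer conductance of every cluster. Both of their bounds deteriorate polynomially with the permitted number of clusters, and so do those of the recent fast algorithms by Sun, Zhang and Zhou [15]. We are not aware of an earlier guarantee that loses only polylogarithmic factors, even for bounded degree and constant $\varphi$.

We show that the answer is $\Theta(\varphi^2/(\Delta\log n))$, with tightness in the range of parameters given in Theorem 2. The guarantee needs no spectral gap and is independent of the number of clusters. For bounded degree and constant $\varphi$, it thus costs only a constant factor to make *every* cluster of an expander decomposition well separated. In general, the price is a factor $\Delta/\varphi$.

Our algorithm first finds disjoint cores and then distributes the remaining vertices, an outline it shares with [13] and with tilings of amenable groups [5,6]. The difficulty is that these vertices must be attached along paths, without overloading a core and without passing through one. The main new ingredient is a cost function whose local optima always admit a fractional attachment of this kind. We combine it with the boundary weights of [8] and with the confluent flows of Chen et al. [4].

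**Notation and Preliminaries.** We largely adopt the notation of [9]. Throughout, $G=(V,E)$ is simple, unweighted and connected, with $n\ge2$ vertices, $m$ edges and maximum degree $\Delta$. A *clustering* $\mathcal C$ is a partition of $V$, and vertex sets are identified with their induced subgraphs. For disjoint $A,B\subseteq V$, let $m_{A,B}$ count the edges between $A$ and $B$. We write $x_A:=m_{A,V\setminus A}$, $n_A:=|A|$ and $v_A:=\sum_{u\in A}\deg(u)$. Functions on vertices extend to sets by summation.

The *conductance* $\Phi(G)$ is the minimum of $x_Z/\min\{v_Z,v_{V\setminus Z}\}$ over $\emptyset\ne Z\subsetneq V$, and the *expansion* $h(G)$ uses cardinalities in place of volumes. Both are $0$ for a disconnected subgraph and $1$ for a single vertex. We use the standard fact that, for an absolute constant $\eta\in(0,1]$ and any number of vertices, a graph of maximum degree at most $3$ and expansion at least $\eta$ can be constructed in polynomial time (see [10]; intermediate sizes arise by subdividing edges). We call such graphs *subcubic expanders*.

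## 2 Worst-Case Measures for Clusterings

Table 1 lists our measures. The intercluster measures are the maximum isolated measures of [9]; they are $0$ for the clustering $\{V\}$. An upper bound on them also bounds the pairwise and average variants of intercluster conductance and expansion defined there.

*Table 1: Measures determined by the worst cluster*

| | intracluster | intercluster |
|---|---|---|
| conductance | $\mathsf{mic}=\min_{C\in\mathcal C}\Phi(C)$ | $\mathsf{mixc}=\max_{C\in\mathcal C}\dfrac{x_C}{\min\{v_C,v_{V\setminus C}\}}$ |
| expansion | $\mathsf{mie}=\min_{C\in\mathcal C}h(C)$ | $\mathsf{mixe}=\max_{C\in\mathcal C}\dfrac{x_C}{\min\{n_C,n_{V\setminus C}\}}$ |

**Qualitative Observations.** A measure that counts all intercluster edges can afford to leave a few awkward vertices as singletons, whereas $\mathsf{mixc}$ has to find a place for each of them. Picture a vertex deep inside a region in which no set is well separated. Such a region can have depth about $\log n/\varphi$. The cluster of this vertex has to reach out of the region, and picks up about $\Delta\log n/\varphi$ boundary edges on its way. To compensate, it needs volume about $\Delta\log n/\varphi^2$. If volume is only available in somewhat smaller portions, each behind a bridge, the cluster must take two portions and then has a sparse cut. We make this precise in Sect. 2.2. Our main result says that no graph is substantially worse.

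### 2.1 Problem Statement

*Problem (Conductance-Constrained Clustering).* Given a graph and a threshold $\alpha$, minimize $\mathsf{mixc}$ over all clusterings with $\mathsf{mic}\ge\alpha$.

We determine the worst-case value of this problem and of its analogue for expansion. It is convenient to prescribe the intercluster quality.

**Theorem 1.** *There is an absolute constant $c>0$ such that every connected graph has*

*(a) for every $\varphi\in(0,1]$, a clustering with $\mathsf{mixc}\le\varphi$ and $\mathsf{mic}\ge \dfrac{c\,\varphi^2}{\Delta\log n}$;*

*(b) for every $\varepsilon\in(0,\Delta]$, a clustering with $\mathsf{mixe}\le\varepsilon$ and $\mathsf{mie}\ge \dfrac{c\,\varepsilon^2}{\Delta^2\log n}$.*

*With $\log^{3/2}n$ in place of $\log n$, a randomized polynomial-time algorithm finds such clusterings with high probability.*

**Theorem 2.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $\Delta\ge8$ be an integer.*

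*(a) If $0<\varphi\le c_0$ and $n\ge(\Delta/\varphi)^{c_1}$, there is a connected graph with $n$ vertices and maximum degree at most $\Delta$ in which $\mathsf{mixc}\le\varphi$ implies $\mathsf{mic}\le c_1\varphi^2/(\Delta\log n)$.*

*(b) If $0<\varepsilon\le c_0$ and $n\ge(\Delta/\varepsilon)^{c_1}$, there is such a graph in which $\mathsf{mixe}\le\varepsilon$ implies $\mathsf{mie}\le c_1\varepsilon^2/(\Delta^2\log n)$.*

In particular, whenever $\alpha\le c/(\Delta\log n)$, the optimum of our problem is $O(\sqrt{\alpha\Delta\log n})$.

For a comparison with [13], let $\rho(k)$ be the minimum of $\max_i x_{A_i}/v_{A_i}$ over $k$ disjoint nonempty sets $A_i$. It is known that $\rho(k)\ge\lambda_k/2$, where $\lambda_k$ is the $k$-th smallest eigenvalue of the normalized Laplacian [12]. Theorem 1.5 of [13] gives a clustering with $\ell<k$ clusters, inner conductance $\Omega(\rho(k)/k^2)$ and outer conductance $O(\ell\rho(\ell))$. A clustering with $\mathsf{mixc}<\rho(k)$ has fewer than $k$ clusters, so Theorem 1 yields a version without factors of $k$.

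**Corollary 3.** *For $2\le k\le n$, there is a clustering with fewer than $k$ clusters, $\mathsf{mixc}\le\rho(k)/2$ and $\mathsf{mic}=\Omega(\rho(k)^2/(\Delta\log n))$.*

This improves the inner bound of [13] once $k^2\rho(k)\gg\Delta\log n$. For few clusters their result remains stronger, and unlike ours it can certify an inner conductance above the outer one.

### 2.2 Tightness

We prove both parts of Theorem 2 together, with $c_0:=\eta/64$. For (a), let $\mu:=\deg$ and $w:=4$. For (b), let $\mu\equiv\Delta$, $w:=\Delta$ and $\varphi:=\varepsilon/\Delta$. In both cases, $\varphi\le1/64$ and $\varphi w\le\eta/4$, and the intercluster bound implies $x_C\le\varphi\mu(C)$ for every cluster $C$. Set
$$d:=2\Big\lfloor\frac\Delta8\Big\rfloor,\quad p:=\Big\lfloor\frac1{64\varphi}\Big\rfloor,\quad t:=\Big\lfloor\frac{\log_2n}2\Big\rfloor,\quad q:=tp,\quad M:=\Big\lfloor\frac{dq}{4\varphi w}\Big\rfloor .$$
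Then $4d\le\Delta\le8d$ and $M\ge dq$, and we may assume $t\ge2$.

The graph has *layers* $V_1,\dots,V_q$, where $V_i$ is a copy of the integers modulo $N_i:=2pqM\cdot2^{\lfloor(i-1)/p\rfloor}$. Layer sizes thus double every $p$ layers. The edges are as follows.

- Within a layer, vertex $j$ is adjacent to $j\pm1,\dots,j\pm d/2$. This is the Harary graph, which is $d$-edge-connected.
- Vertex $j\in V_{i+1}$ is adjacent to the vertices $j+1,\dots,j+d$ (modulo $N_i$) of $V_i$.
- Each vertex of $V_q$ is joined by $d$ *bridges* to $d$ private *blobs*, one bridge per blob. A blob is a subcubic expander on $M$ vertices.

All degrees are at most $4d\le\Delta$, and $\mu\le w$ on the blobs. There are at most $\sqrt n\,(\Delta t/\varphi)^{O(1)}$ vertices, which is at most $n$ if $c_1$ is large enough. We replace one *special* blob by a larger subcubic expander, if necessary, to obtain exactly $n$ vertices.

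*Proof (of Theorem 2).* We first show that no subset of the layers is well separated. Let each layer vertex emit $\sigma:=d/(2p)$ units of flow. Spread all flow emitted in $V_1\cup\dots\cup V_i$ evenly over the edges from $V_i$ to $V_{i+1}$, or over the bridges if $i=q$. By regularity, this conserves flow at each layer vertex. The amount is at most $\sigma\cdot2pN_i=dN_i$, and there are at least $dN_i$ such edges, so no edge carries more than one unit. Hence
$$x_X\ge\sigma|X|\ge4\varphi\Delta|X|\qquad\text{for all }X\subseteq V_1\cup\dots\cup V_q.\tag{1}$$

Consider a clustering with $x_C\le\varphi\mu(C)$ for all clusters. We may assume that all clusters are connected. It suffices to find a cluster in which a bridge has more than $M/2$ vertices on either side. Its conductance and its expansion are then at most
$$\frac2M=O\Big(\frac{\varphi^2w}{\Delta\log n}\Big),$$
which is the claimed bound in both cases.

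Say that a cluster *takes* a blob if it contains more than half of its vertices. If a cluster takes the special blob and contains $V_1$, we are done. Otherwise some cluster $C$ meets $V_1$ and does not take the special blob. If $C$ takes two blobs, we are done as well. So suppose that $C$ takes $\tau\le1$ blobs.

Let $X\neq\emptyset$ be the part of $C$ in the layers, and let $Y$ be its part in the blobs it does not take. The expansion of the blobs gives $x_C\ge\eta|Y|$. An edge leaving $X$ either leaves $C$ or is the bridge of a blob that meets $C$. If such a blob is not taken, it contains an edge leaving $C$. Thus $x_X\le x_C+\tau$. With (1), we obtain
$$x_C\le\varphi\big(\Delta|X|+w|Y|+\tau wM\big)\le\frac{x_C+\tau}4+\frac{x_C}4+\frac{\tau dq}4 .$$
Therefore
$$x_X\le x_C+\tau\le\tau\,(3+dq)/2.\tag{2}$$
As $x_X>0$, we have $\tau=1$. Since $C$ is connected, $X$ then meets every layer. If $X$ contains a whole layer, (1) gives $x_X\ge\sigma N_1\ge dq$. If not, every layer contains at least $d$ edges leaving $X$, and again $x_X\ge dq$. Since $dq\ge4$, this contradicts (2). □

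## 3 Clustering by Repair and Attachment

To treat conductance and expansion at once, we fix integer vertex weights $\mu$ with $\deg(u)\le\mu(u)\le\Delta$. Our algorithm calls a subroutine for sparsest cuts, specified in Sect. 3.1, with approximation factor $\beta\ge1$. Exhaustive search gives $\beta=1$, and $\beta=O(\sqrt{\log n})$ is possible in randomized polynomial time.

**Proposition 4.** *For every $\varphi\in(0,1]$, there is a clustering in which each cluster $C$ satisfies $x_C\le\varphi\mu(C)$ and*
$$\min\{\mu(Z),\mu(C\setminus Z)\}\le O\Big(\frac{\beta\Delta\log n}{\varphi^2}\Big)\cdot m_{Z,C\setminus Z}\qquad\text{for all }Z\subseteq C.$$
*It can be found in polynomial time with polynomially many calls of the subroutine.*

This implies Theorem 1. Indeed, we also get $x_C\le\sum_{C'\ne C}x_{C'}\le\varphi\mu(V\setminus C)$. For (a), take $\mu=\deg$ and note that volumes in an induced subgraph are at most those in $G$. For (b), take $\mu\equiv\Delta$ and $\varphi=\varepsilon/\Delta$.

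If $\varphi<1/n$, the clustering $\{V\}$ satisfies Proposition 4, because $\mu(V)\le\Delta/\varphi$. We therefore assume $\varphi\ge1/n$ and set
$$r:=\lceil8/\varphi\rceil,\qquad L:=\lceil\ln(2rn^2)\rceil,\qquad s:=9r\Delta L,\qquad S:=2rs.$$
Note that $r\ge8$ and $S=O(\Delta\log n/\varphi^2)$. Algorithm 1 gives the overall structure; its terms are defined below.

**Algorithm 1:** Repair and Attachment

```
Input : connected graph G, weights μ, threshold φ
Output: clustering of G
𝒦 ← ∅
while Lemma 8 returns a connected overloaded set Z do
    remove from 𝒦 all cores contained in Z
    add to 𝒦 all parts of Split(Z) that are cores
let f be the flow returned by Lemma 8
divide the large cores into groups (Lemma 10) and round f (Lemma 9)
add each vertex of the rest to the core it is led to
return the resulting sets
```

### 3.1 Splitting

As in [8], we give extra weight to boundary edges. For $A\subseteq V$ and $u\in A$, let
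$$\pi_A(u):=\mu(u)+r\,m_{\{u\},V\setminus A},\qquad \pi(A):=\pi_A(A)=\mu(A)+rx_A .$$
For nonempty $A$ we have $1\le\pi(A)\le2rn^2\le e^L$. We call $A$ *cohesive* if it is connected and
$$\min\{\pi_A(Z),\pi_A(A\setminus Z)\}\le2\beta S\cdot m_{Z,A\setminus Z}\qquad\text{for all }Z\subseteq A.\tag{3}$$

Our subroutine returns a nontrivial cut of $A$ that minimizes, up to the factor $\beta$,
$$\mathrm{sp}_A(Z):=\frac{m_{Z,A\setminus Z}\cdot\pi(A)}{\pi_A(Z)\,\pi_A(A\setminus Z)}.$$
Arora, Rao and Vazirani [2] approximate the uniform sparsest cut of a capacitated graph on $N$ vertices within $O(\sqrt{\log N})$, in polynomial time and with high probability. To apply this, attach $\pi_A(u)-1$ leaves to each $u\in A$ by edges of prohibitively large capacity. Then $N=\pi(A)=n^{O(1)}$, and so $\beta=O(\sqrt{\log n})$.

The next lemma is the usual recursive decomposition [11,8]. We need the additional property that it creates no light parts.

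**Lemma 5.** *Every connected set $A$ has a partition $\mathrm{Split}(A)$ into cohesive parts such that*

*(i) either $A$ is the only part, or $\pi(P)\ge S$ for every part $P$;*

*(ii) $\sum_P\pi(P)\le(1+1/r)\,\pi(A)$.*

*Proof.* A single vertex is cohesive, so let $|A|\ge2$. If a cut of $A$ has $e$ edges and its sides have $\pi_A$-weights $a\le a'$, its value $\mathrm{sp}_A$ lies between $e/a$ and $2e/a$. Hence, if the subroutine returns a cut of value above $1/S$, then $A$ is cohesive and we stop.

Otherwise we first make both sides connected. Suppose that a side $Z$ has several components $Z_i$. The sizes of their cuts add up to $m_{Z,A\setminus Z}$, while
$$\sum_i\pi_A(Z_i)\,\pi_A(A\setminus Z_i)\ge\pi_A(Z)\,\pi_A(A\setminus Z).$$
So some $Z_i$ has $\mathrm{sp}_A(Z_i)\le\mathrm{sp}_A(Z)$. Its cut has strictly fewer edges, as $A$ is connected. Repeating this, we reach a cut with connected sides and $1\le e\le a/S$. We split $A$ along it and recurse on both sides. Their $\pi$-values are $a+re$ and $a'+re$, and both are at least $S$. This proves (i).

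Let $\theta:=r/S\le1/2$. We show by induction that $\sum_P\pi(P)\le\pi(A)^{1+12\theta}$. This is clear if $A$ is not split. Otherwise,
$$a+re\le(1+\theta)a\le\tfrac34\pi(A)\qquad\text{and}\qquad a'+re\le a'+\theta a\le\pi(A).$$
Since $(1+\theta)(3/4)^{12\theta}\le \exp(-2\theta)\le1-\theta$, the induction hypothesis gives
$$\sum_P\pi(P)\le\pi(A)^{12\theta}\Big((1+\theta)\big(\tfrac34\big)^{12\theta}a+a'+\theta a\Big)\le\pi(A)^{1+12\theta}.$$
Finally, $\pi(A)^{12\theta}\le \exp(12\theta L)\le \exp(2/(3r))\le1+1/r$. □

### 3.2 Repair Behavior

**Definition 6.** *A* core *is a cohesive set $K$ with $rx_K\le\mu(K)$. It is* large *if $\mu(K)\ge S/2$, and* small *otherwise. For a family $\mathcal K$ of disjoint cores, the* rest *$R$ consists of the vertices in no core, and*
$$\mathrm{cost}(\mathcal K):=\mu(R)+r\sum_{K\in\mathcal K}x_K+\frac12\sum_{K\in\mathcal K\text{ small}}\mu(K).$$

Only large cores will receive further vertices. Small cores stay as they are and may block the way to the large ones; the last term of the cost pays for removing such blockades.

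Let $Z\subseteq V$ be a union of members of $\mathcal K$ and vertices of $R$. Let $\Lambda(Z)$ be the total $\mu$-weight of the large members of $\mathcal K$ in $Z$. We call $Z$ *overloaded* if its *excess*
$$\mathrm{ex}(Z):=\mu(Z\cap R)-2r\,m_{Z\cap R,\,V\setminus Z}-\frac3r\Lambda(Z)$$
is positive. Intuitively, $Z$ contains more of the rest than it can export or absorb. The next lemma shows that such a set is worth clustering anew.

**Lemma 7.** *Let $Z$ be connected and overloaded. Replacing the members of $\mathcal K$ inside $Z$ by those parts of $\mathrm{Split}(Z)$ that are cores strictly decreases the cost.*

*Proof.* Write $U:=Z\cap R$, $b:=m_{U,V\setminus Z}$ and $\Lambda:=\Lambda(Z)$. Let $\kappa$ be the total $\mu$-weight of the small members of $\mathcal K$ in $Z$, and let $\xi$ be the sum of $x_K$ over all members in $Z$. Then $x_Z\le b+\xi$ and $r\xi\le\Lambda+\kappa$. Contributions to the cost from outside $Z$ do not change. The old contribution of $Z$ is
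$$\mu(U)+r\xi+\kappa/2 .$$

Suppose first that $Z$ is the only part and is a small core. Then $\Lambda=0$, and the new contribution is at most $r(b+\xi)+(\mu(U)+\kappa)/2$. The cost drops by at least $\mu(U)/2-rb=\mathrm{ex}(Z)/2>0$.

In all other cases no part is a small core: if $Z$ is split, a part $P$ that is a core has $2\mu(P)\ge\pi(P)\ge S$ by Lemma 5(i). A part that is not a core joins the rest and contributes $\mu(P)<rx_P$. By Lemma 5(ii), the new contribution is therefore at most
$$\sum_Prx_P=\sum_P\pi(P)-\mu(Z)\le rx_Z+\frac{\pi(Z)}r\le r(b+\xi)+\frac{\mu(U)+rb+2\Lambda+2\kappa}r .$$
As $r\ge8$, the cost drops by at least
$$\frac78\mu(U)-(r+1)b-\frac2r\Lambda\ \ge\ \frac78\,\mathrm{ex}(Z)\ >\ 0.\qquad\square$$

The cost is a nonnegative multiple of $1/2$ and initially equals $\mu(V)\le n^2$. Hence Algorithm 1 performs at most $2n^2$ repairs.

**Lemma 8.** *Given $\mathcal K$, we can find in polynomial time either a connected overloaded set or an acyclic flow $f$ with the following properties.*

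*(i) Each $u\in R$ emits $\mu(u)$ units. Flow stays in $R$ until it enters a large core, where it ends.*

*(ii) Each edge carries at most $2r$ units.*

*(iii) Each large core $K$ receives at most $3\mu(K)/r$ units.*

*Proof.* Build a network with a node for each vertex of $R$ and for each large core. The source has an arc of capacity $\mu(u)$ to each $u\in R$. Each large core $K$ has an arc of capacity $3\mu(K)/r$ to the sink. Every edge inside $R$ yields two opposite arcs of capacity $2r$, and every edge from $R$ to a large core yields an arc of capacity $2r$ into that core. A maximum flow of value $\mu(R)$ gives $f$ after canceling cycles.

Otherwise some cut has capacity below $\mu(R)$. Let $Z$ consist of the vertices and large cores on its source side, together with all small cores. The capacity of the cut is exactly $\mu(R)-\mathrm{ex}(Z)$, so $Z$ is overloaded. Cores are connected, so each core in $Z$ lies in one component of $Z$, and the excess is additive over these components. One of them is thus overloaded. □

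### 3.3 Attaching the Rest

It remains to turn $f$ into an assignment of vertices. We have to keep the clusters connected, and to spread the new vertices so evenly that no sparse cut arises.

**Connectivity.** A flow is *confluent* if each node forwards everything along a single arc. Chen et al. [4] show that making a flow confluent increases the maximum node congestion by at most a logarithmic factor. We need a bound for each individual sink. Their algorithm provides it when the potential is applied to the changes in the loads; we give the proof in App. A.

**Lemma 9.** *Consider a flow in an acyclic digraph with $k\ge1$ sinks, in which every other node has positive supply and outflow at most $B$. In polynomial time, we can choose one outgoing arc for each of these nodes such that the total supply led to any sink exceeds its original inflow by at most $B\log_{3/2}k$.*

**Spreading.** For a vertex $u$ of a large core $K$, let $f(u)$ be the flow that enters $K$ at $u$. By Lemma 8(ii),
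$$f(u)\le2r\,m_{\{u\},V\setminus K}\le s.\tag{4}$$

**Lemma 10.** *Each large core $K$ can be partitioned into* groups *$g$ with $f(g)\le2s$, all but at most one of which have $f(g)\ge s$. Moreover, there are pairwise edge-disjoint trees $T_g$ in $K$ such that $T_g$ contains $g$.*

*Proof.* Root a spanning tree of $K$, and let the weight of a subtree be the $f$-value of its ungrouped vertices. While the whole tree has weight at least $s$, pick a deepest vertex $u$ whose subtree has weight at least $s$. Regard the subtrees of its children, and $u$ itself if ungrouped, as items. Each item has weight at most $s$, by the choice of $u$ and by (4). Collect items until their weight first reaches $s$; it is then at most $2s$.

Their ungrouped vertices form a group $g$. Let $T_g$ consist of the collected subtrees, their edges to $u$, and $u$. Delete the collected subtrees and continue. In the end, the remaining ungrouped vertices, if any, form a last group, whose tree is the remaining tree. □

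*Proof (of Proposition 4).* Let $\mathcal K$ and $f$ be the family and the flow at the end of the loop. Apply Lemma 9 to $f$, with the groups of all large cores as sinks and $B=2r\Delta$. (If $R=\emptyset$, there is nothing to round.) Every vertex of $R$ chooses an edge, and following the chosen edges leads it to a group. Let $R_g$ be the set of vertices led to $g$. Since $B\log_{3/2}n\le5r\Delta L\le s$,
$$\mu(R_g)\le f(g)+s\le3s.\tag{5}$$
In particular, $\mu(R_g)\le2f(g)$ for all groups of a core except at most one.

Each small core becomes a cluster. It satisfies both claims by Definition 6 and (3). Each large core $K$ becomes the cluster $C:=K\cup\bigcup_{g\subseteq K}R_g$, which is connected. These clusters partition $V$.

*Intercluster quality.* By (5), Lemma 8(iii) and $\mu(K)\ge S/2=rs$,
$$\mu(C\setminus K)\le2f(K)+s\le7\mu(K)/r .$$
As $\deg\le\mu$, we get $x_C\le x_K+\mu(C\setminus K)\le8\mu(K)/r\le\varphi\mu(C)$.

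*Intracluster quality.* Let $(Z,C\setminus Z)$ be a nontrivial cut with $e\ge1$ edges. Since $K$ is cohesive, we may assume, after exchanging the sides, that
$$\pi_K(Z\cap K)\le2\beta Se.$$
For a group $g\subseteq K$, let $H_g$ be $T_g$ together with $R_g$ and the edges chosen by its vertices. The graphs $H_g$ are connected and pairwise edge-disjoint, so at most $e$ of them meet both sides of the cut. By (5), their sets $R_g$ contribute at most $3se$ to $\mu(Z)$.

If any other $R_g$ meets $Z$, then $H_g$ lies in $Z$, and so $g\subseteq Z\cap K$. Together, these sets contribute at most $2f(Z\cap K)+s$. By (4), we have $\mu(u)+2f(u)\le4\pi_K(u)$ for $u\in K$. Hence
$$\mu(Z)\le\mu(Z\cap K)+2f(Z\cap K)+s+3se\le8\beta Se+4se\le9\beta S\,e .$$
As $S=O(\Delta\log n/\varphi^2)$, this is the claimed bound.

There are at most $2n^2$ repairs, each with one maximum flow and $O(n)$ calls of the subroutine. All other steps take polynomial time. □

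## 4 Clustering Edges

By Theorem 2, large degrees can force a polynomially small intracluster conductance even for constant $\varphi$. This obstacle disappears if clusters may share vertices. For $F\subseteq E$, let $\deg_F(u)$ count the edges of $F$ at $u$. We measure the boundary of $F$ by
$$x(F):=\sum_{u\in V}\min\{\deg_F(u),\ \deg(u)-\deg_F(u)\}.$$
This is the least number of edge ends that have to be detached from their vertices to separate $F$ from all other edges.

**Corollary 11.** *For every connected graph, of arbitrary degree, and every $\varphi\in(0,1]$, the edges can be partitioned into sets $F$ such that each $F$ has $x(F)\le\varphi|F|$ and forms a graph of conductance $\Omega(\varphi^2/\log n)$. Conductance $\Omega(\varphi^2/\log^{3/2}n)$ is attainable in randomized polynomial time.*

*Proof.* We may assume $m\ge2$. For each vertex $u$, place a subcubic expander on the set of edges at $u$. The union of these expanders is a connected graph $G'$ with vertex set $E$ and maximum degree at most $6$. Apply Theorem 1(b) to $G'$ with $\varepsilon=\eta\varphi$, and let $\psi\le1$ be the resulting lower bound on $\mathsf{mie}$. A cluster $F$ has at least $\eta\,x(F)$ and at most $\eta\varphi|F|$ boundary edges in $G'$, so $x(F)\le\varphi|F|$.

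Consider a cut $(Z,\bar Z)$ of the graph formed by $F$, with $e$ edges and smaller volume $\nu$. Let $F_Z$ consist of the edges of $F$ with an end in $Z$. Both $F_Z$ and $F\setminus F_Z$ have at least $(\nu-e)/2$ elements. An element of $F_Z$ can be adjacent in $G'$ to an element of $F\setminus F_Z$ only if it crosses the cut. Thus $\psi(\nu-e)/2\le6e$, which gives $e/\nu\ge\psi/13$. □

## 5 Concluding Remarks

Judging a clustering by its worst cluster, inside and outside, is the strictest reading of the paradigm behind the measures of [9]. We showed that every graph meets it with intercluster conductance $\varphi$ and intracluster conductance $\Omega(\varphi^2/(\Delta\log n))$, and that no better general guarantee exists in the range of Theorem 2. The result is an absolute guarantee; it does not approximate the best clustering of an individual graph.

Three questions remain. Our polynomial-time algorithm loses a factor $O(\sqrt{\log n})$, solely in Lemma 5, and the methods of [1,3] might reduce this loss. We do not know whether the repairs and the rounding can be carried out in nearly linear time. Finally, Theorem 2 requires $n$ to be polynomially larger than $\Delta/\varphi$, which leaves the exact tradeoff for dense graphs open.

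## A Proof of Lemma 9 (Confluent Rounding)

The three operations below and the use of an exponential potential are due to Chen et al. [4].

*Proof (of Lemma 9).* Scale the flow such that $B=1$. We repeatedly modify the flow and contract nodes into sinks. Arcs without flow are always deleted, and parallel arcs are combined. The *load* of a sink is its current inflow plus the supply of the nodes contracted into it. Let $y_t$ be the load of sink $t$ minus its original inflow. Call a sink *active* if it has an incoming arc, and let
$$\Psi:=\sum_{t\text{ active}}(3/2)^{y_t}.$$
Initially $\Psi\le k$.

Let $\hat D$ be the current digraph on the non-sinks and the active sinks, with the reverse of every arc into a sink added. As supplies are positive, every node of $\hat D$ has an outgoing arc. While a non-sink remains, we perform the first applicable operation.

*1. The only outgoing arc of some non-sink $u$ leads to a sink $t$.* Contract $u$ into $t$, and let $u$ choose an original arc represented by $(u,t)$. This arc leads to $t$ or to a node contracted into $t$ earlier. No load changes.

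*2. $\hat D$ has a simple directed cycle of length at least three.* Decrease the flow on the unreversed arcs of the cycle, and increase it by the same amount on the arcs whose reverses lie on the cycle, until some arc becomes empty. A non-sink entered by an unreversed arc loses equal amounts of inflow and outflow. A non-sink entered by a reversed arc shifts flow between two outgoing arcs. A sink on the cycle gains as much as it loses. Thus flow is conserved, no outflow increases and no load changes.

*3. Neither of the above applies.* Take a strongly connected component of $\hat D$ that no arc leaves. It has at least two nodes. Each of its arcs lies on a simple cycle, which must have length two and thus consists of an arc into a sink and its reverse. As there are no longer cycles, the component is a tree with all edges directed both ways. Since operation 1 does not apply, its leaves are sinks. Hence there is a sink $t$ with a single incoming arc $(u,t)$, and $u$ has an arc to another sink $t'$. Both arcs carry at most one unit.

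- If $y_t\le y_{t'}-1$, move all flow from $(u,t')$ to $(u,t)$. The new values of $y_t$ and $y_{t'}$ lie between the old ones and have the same sum. By convexity, $\Psi$ does not increase.
- Otherwise move all flow from $(u,t)$ to $(u,t')$. Then $t$ becomes inactive, and $\Psi$ does not increase because the old values satisfy
$$(3/2)^{y_{t'}+1}\le(1+2/3)\,(3/2)^{y_{t'}}\le(3/2)^{y_{t'}}+(3/2)^{y_t}.$$

All operations preserve acyclicity and the bound on outflows, and none reactivates a sink. So $\Psi\le k$ throughout. A value $y_t$ increases only in operation 3, and immediately afterwards that sink is active. Hence $y_t\le\log_{3/2}k$ holds for all sinks at all times. Every operation removes an arc, so the process ends in polynomial time. At that point, the load of each sink is the supply led to it by the chosen arcs. □
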